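\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sim}{\mathtt{Sim}}
\newcommand{\Mix}{\mathtt{Mix}}

\title{Lossless Compression of Multi-Message Shuffle Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shuffle model of differential privacy each of $n$ users sends several messages through an anonymous channel. Such protocols can be as accurate as a trusted curator, and their cost is measured by the number of messages and by their length. For locally private randomizers, Feldman and Talwar showed that long messages can be replaced by short ones essentially for free. Their technique and its successors need every report to be private on its own. This fails for multi-message protocols, where the messages of one user can together determine her input.

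We show that every one-round shuffle protocol can nevertheless be compressed. An $(\eps,\delta)$-private protocol with $k$ messages per user, of any length, can be replaced by one with $k$ messages of $O(\log(nk/\gamma)+\eps)$ bits. Up to total variation distance $n\delta+\gamma$, the server recovers the output of the original shuffler and learns nothing else. No computational assumption is used, and for $d$-bit inputs another $O(\log d)$ bits remove the need for shared randomness. For constant $k$ the compression can be done in polynomial time, given the probabilities and marginals of the randomizers. The logarithmic length is optimal. Thus in the shuffle model the number of messages and the number of bits are the same resource, up to a logarithmic factor.
\end{abstract}

\section{Introduction}
A server wants to compute statistics of data held by $n$ users who do not trust it. In the local model of differential privacy (DP), each user protects herself by sending a report that is differentially private. In the \emph{shuffle model} \cite{BEM17,CSUZZ19,EFMRTT19}, messages pass through a channel that hides their origin, and only the multiset of all messages has to be private. Much of the power of this model comes from letting a user send more than one message. For example, a sum of $n$ numbers in $[0,1]$ can be estimated with error $\Theta(\sqrt n)$ in the local model, about $n^{1/6}$ with one anonymous message per user \cite{BBGN19}, and $O(1)$ with several \cite{BBGN20,GMPV20}. With enough messages, any mechanism available to a trusted curator can be realized \cite{BEGI25}. The remaining question is the cost: how many messages are needed, and how long they must be.

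In the local model, length is not an obstacle. Feldman and Talwar \cite{FT21} observe that the output of a local randomizer has bounded density relative to a fixed reference distribution. A user can therefore select a suitable sample from a pseudo-random list of reference samples and send its short name, with negligible effect on privacy and accuracy. Their motivation was to shuffle the resulting reports. Their argument, however, uses the privacy of each single report.

The accurate multi-message protocols have no such privacy \cite{BC20}. In the split-and-mix protocol \cite{IKOS06,BBGN20}, a user sends additive shares of her barely perturbed input. She is protected only because the server cannot tell which shares belong together. Compressing her report as a unit would link the shares and expose her. Compressing the shares separately must retain the relation among them. It must also retain the many accidental relations among shares of \emph{different} users, since these provide the privacy, and the users cannot coordinate. Short messages have so far been obtained by designing protocols for specific problems.

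\subsection{Our contribution}
We show that, at the cost of a small additive term in $\delta$, anonymous messages never need more than logarithmically many bits.

\begin{thm}[see Theorems~\ref{thm:main} and~\ref{thm:fixed}]\label{thm:intro}
Let $\R$ be an $(\eps,\delta)$-DP one-round shuffle protocol in which each of $n$ users sends at most $k$ messages. Let $\gamma\in(0,1/2]$ and $\alpha=n\delta+\gamma$. There is a protocol with a common random string in which each user sends at most $k$ messages of $O(\log(nk/\gamma)+\eps)$ bits, such that:
\begin{enumerate}
\item decoding each message separately gives a multiset that is within total variation distance $\alpha$ of the shuffled output of $\R$;
\item the view of the server is within distance $\alpha$ of a post-processing of the shuffled output of $\R$. In particular, it is $(\eps,\delta+(1+e^\eps)\alpha)$-DP.
\end{enumerate}
For $d$-bit inputs, $O(\log d)$ more bits per message give a protocol without shared randomness. It has the same privacy guarantee, and the success probability of a given analyzer changes by at most $\alpha$ on every dataset.
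\end{thm}

The length does not depend on the original messages, and the dependence on $k$ is only logarithmic. The guarantees hold for every subset of participating users, so robustness to dropouts and collusion \cite{BCJM21} is preserved too. It follows that every shuffle protocol is equivalent to the addition of $k$-sparse vectors of polynomial dimension. Section~\ref{sec:cons} gives this and other consequences, and shows that $\Omega(\log n)$ bits per message are necessary.

Our codebook is the output of the shuffler on many dummy executions of the \emph{whole protocol}, mixed together. A message is a position in this list. Differential privacy says that an execution with one real user has bounded density relative to a dummy execution. So a user can find a dummy execution in which she could have taken part, and send the positions of the messages that would have been hers. If the division of the codebook into executions were public, this would link her messages. We therefore erase the division, and each user privately guesses executions from their posterior distribution given the codebook.

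The difficulty is that users guess independently, and their guesses need not fit any single division of the codebook. We show that for a suitable size of the codebook they do: independent guesses are jointly close to distinct true executions (Lemma~\ref{lem:definetti}). The reason is that the location of one execution has entropy $O(nk\log N)$ in a codebook of $N$ executions, while the dependence between two locations is exactly the increment of this entropy in $N$. Some increment must be small. For that size, the codebook looks as if the real messages had been mixed into independent dummy traffic. This is a post-processing of the original output.

Sampling from the posterior need not be efficient. In Section~\ref{sec:eff} we replace it by explicit weights. For every constant $k$ this gives a compression with the same emulation guarantee that runs in time polynomial in $n$, $e^\eps$ and $1/\gamma$. As in \cite{FT21}, the probabilities of the randomizer must be computable. Here this includes its marginals.

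The results have three limitations. We do not obtain polynomial time for growing $k$. A pure DP protocol becomes approximately DP, with an arbitrarily small inverse polynomial $\delta$. Finally, $\delta$ is multiplied by $O(e^\eps n)$ in the worst case. The term $n\delta$ is unavoidable in the first item of Theorem~\ref{thm:intro}, and it disappears for protocols with R\'enyi privacy or with a domain of polynomial size (Remark~\ref{rem:delta}). We have not optimized the constant in the message length.

\subsection{Related Work}
The closest work is \cite{FT21}, which builds on the use of rejection sampling in \cite{MS06,BS15,BNS19}. Shah et al.~\cite{SCBKT22} compress local randomizers by importance sampling \cite{HPH19}, and we use this selection rule as one step of our algorithm. Liu et al.~\cite{LCOL24} simulate a mechanism exactly at the cost of a constant factor in $\eps$; see \cite{FGLG26} for a recent application. In all of these works the privacy of the compressed message against its receiver is derived from the privacy of the individual report. To our knowledge, no general compression was known for multi-message protocols, even for $k=2$.

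Protocols with few and short anonymous messages have been designed for summation \cite{BBGN20,GMPV20,GKMPS21}, frequency estimation \cite{GGKPV21} and mean estimation \cite{AFNNTZ24}. Chen et al.~\cite[Lemma~1.8]{CGKM21} prove that the report in a $k$-message protocol is dominated by a fixed distribution, with parameter $\eps+k(1+\ln n)$, and derive lower bounds from this. Combined with rejection sampling, their lemma conveys a report in about $k\log n$ bits. The report is then sent as one linked object and privacy is lost. Our theorem attains essentially this number of bits while keeping privacy.

The entropy argument is a relative of the pinning and correlation rounding lemmas \cite{Mon08,RT12}, which make variables nearly independent by conditioning on a few of them. Here such conditioning only shrinks the codebook, so we choose its size instead. The comparison of a planted and a null distribution in Section~\ref{sec:eff} is in the spirit of the proof of the spread lemma in \cite{MNSZ22}. Fixing the codebook resembles Newman's theorem \cite{New91}. His argument does not apply directly, because the users cannot agree on one of several codebooks.

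\section{Preliminaries}
Let $[n]=\{1,\ldots,n\}$ and $(t)_+=\max\{t,0\}$. For discrete distributions (or random variables) $P,Q$ let
\[\Delta_\eps(P,Q)=\sum_v\big(P(v)-e^\eps Q(v)\big)_+=\sup_{\mathcal E}\big(P(\mathcal E)-e^\eps Q(\mathcal E)\big).\]
This quantity is jointly convex and does not increase under post-processing. The second expression gives
\begin{equation}\label{eq:tri}
\Delta_\eps(P',Q')\le\Delta_\eps(P,Q)+\TV(P,P')+e^\eps\,\TV(Q,Q').
\end{equation}
Entropy $H$ and divergence $\KL$ are measured in nats. Throughout, $\gamma\in(0,1/2]$.

Let $X$ be the set of inputs and $Y$ a finite set of messages. A \emph{bundle} is a finite multiset over $Y$, and $+$ denotes the union of multisets.

\begin{defn}
A \emph{$k$-message protocol} $\R$ consists of randomized maps $\R_1,\ldots,\R_n$ from $X$ to bundles of size at most $k$. For a dataset $\vx\in X^n$ and a set $A\subseteq[n]$ of active users, its output is $\R_A(\vx)=\sum_{i\in A}\R_i(x_i)$, with independent summands. It is \emph{$(\eps,\delta)$-DP} if $\Delta_\eps(\R_{[n]}(\vx),\R_{[n]}(\vx'))\le\delta$ whenever $\vx$ and $\vx'$ differ in at most one coordinate.
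\end{defn}

Robust privacy asks for such a bound on $\R_A$ for all large $A$.

\paragraph{Codebooks and emulation:} A \emph{codebook} is a finite sequence $z$ over $Y$. For a multiset $V$ of positions, $z[V]$ is the bundle of the corresponding entries.

\begin{defn}
A \emph{compression of size $M$} consists of a random codebook $Z$ of length at most $M$ and, for each value $z$, a $k$-message protocol $\R^z$ whose messages are positions in $z$. It \emph{$\alpha$-emulates} $\R$ if for every $A$ there is a randomized map $\Sim_A$ that takes a bundle $B$ to a pair $(z,V)$ with $z[V]=B$, such that for all $\vx$,
\[\TV\big((Z,\R^Z_A(\vx)),\ \Sim_A(\R_A(\vx))\big)\le\alpha .\]
\end{defn}

Each message has $\lceil\log_2M\rceil$ bits. The codebook is common to all users, so the server decodes a message without knowing its sender. The pair $(Z,\R_A^Z(\vx))$ is the \emph{view} of the server.

\begin{lem}\label{lem:emul}
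If a compression $\alpha$-emulates $\R$, then for all $A,\vx,\vx'$ and $\eps\ge0$ we have $\TV(Z[\R^Z_A(\vx)],\R_A(\vx))\le\alpha$ and
\[\Delta_\eps\big((Z,\R^Z_A(\vx)),(Z,\R^Z_A(\vx'))\big)\le\Delta_\eps(\R_A(\vx),\R_A(\vx'))+(1+e^\eps)\alpha .\]
\end{lem}
\begin{proof}
For the first claim apply the map $(z,V)\mapsto z[V]$. For the second use \eqref{eq:tri} and the fact that $\Sim_A$ is a post-processing.
\end{proof}

\section{Compressing Anonymous Messages}\label{sec:main}
We first isolate the property that replaces local privacy. A report does not have to resemble a reference distribution by itself. It only has to do so after independent cover traffic is added.

\begin{defn}\label{def:cover}
Let $L,K\ge1$. A protocol $\R$ is \emph{$(L,\delta,K)$-covered} if there are random bundles $C_1,\ldots,C_n$ and a distribution $\rho$ on bundles of size at most $K$ with the following property. For all $i$ and $x$, the law $P_{i,x}$ of the independent sum $\R_i(x)+C_i$ satisfies $\sum_B(P_{i,x}(B)-L\rho(B))_+\le\delta$.
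\end{defn}

\begin{lem}\label{lem:cover}
Let $\R$ be a $k$-message protocol.
(a) If $\R$ is $(\eps,\delta)$-DP, then it is $(e^\eps,\delta,nk)$-covered.
(b) If $X$ is finite, then $\R$ is $(n|X|,0,k)$-covered, whether or not it is private.
\end{lem}
\begin{proof}
For (a), fix $x_0\in X$. Let $\rho$ be the law of $\R_{[n]}(x_0,\ldots,x_0)$ and let $C_i=\sum_{j\ne i}\R_j(x_0)$. Then $P_{i,x}$ and $\rho$ are the output distributions on neighboring datasets. For (b), let $C_i$ be empty and let $\rho$ be the uniform mixture of the laws of all $\R_i(x)$.
\end{proof}

For the rest of this section $\R$ is an $(L,\delta,K)$-covered $k$-message protocol. Put
\[J=\lceil4n^2L/\gamma^2\rceil,\qquad m=nJ,\qquad \pi_{i,x}(B)=\min\{P_{i,x}(B)/\rho(B),\,L\}\ \text{ for }\rho(B)>0 .\]

\begin{defn}
An \emph{$N$-pool} is generated as follows. Draw $E_1,\ldots,E_N$ independently from $\rho$, give each message of $E_j$ the label $j$, and arrange all the messages in uniformly random order. Let $Z$ be the resulting sequence with the labels erased, and let $I_j$ be the set of positions with label $j$. We denote by $\nu_z$ the law of $I_1$ given $Z=z$.
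\end{defn}

We use two properties of pools.
\begin{itemize}
\item[(P1)] The law of $(Z,I_1,\ldots,I_N)$ does not change when $I_1,\ldots,I_N$ are permuted.
\item[(P2)] The messages whose labels lie in a fixed set of size $r$, read in order of appearance, form an $r$-pool. Given its length, this \emph{sub-pool} is independent of the pair consisting of the positions it occupies and the remaining labeled sequence. Sub-pools with disjoint sets of labels are independent.
\end{itemize}
The first holds by symmetry. The second holds because a uniform ordering of a union of groups is obtained by ordering each group uniformly and then interleaving the groups uniformly.

Our codebook is the sequence $Z$ of an $N$-pool, for an $N$ chosen below. The sets $I_j$ are not revealed to anyone. Each user runs Algorithm~\ref{alg:main}, which sends at most $k$ messages.

\begin{algorithm}[htb]
\caption{$\R_i^z$: compression with a pool}\label{alg:main}
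\begin{algorithmic}[1]
\REQUIRE Input $x\in X$, codebook $z$.
\STATE Draw sets $I^1,\ldots,I^J$ independently from $\nu_z$.
\STATE Let $w_j=\pi_{i,x}(z[I^j])$. Select $j\in[J]$ with probability $w_j/\max\{J,\sum_lw_l\}$. With the remaining probability abort and send nothing.
\STATE Draw a bundle $S$ from the law of $\R_i(x)$ conditioned on $\R_i(x)+C_i=z[I^j]$.
\STATE Choose a uniformly random $V_i\subseteq I^j$ with $z[V_i]=S$. Send each element of $V_i$ as a message.
\end{algorithmic}
\end{algorithm}

We analyze the algorithm through an \emph{ideal run}, defined on any $N$-pool with $N\ge m$. In this run user $i$ replaces Step 1 by taking the true sets $I_{(i-1)J+1},\ldots,I_{iJ}$. The \emph{ideal view} consists of $Z$ and the positions sent by the active users.

\begin{lem}\label{lem:plant}
For every $N\ge m$ and $A\subseteq[n]$ there is a randomized map $\Sim_A$, taking $B$ to a pair $(z,V)$ with $z[V]=B$, such that on every dataset $\vx$ the ideal view is within total variation distance $\alpha_0=n\delta+\gamma/2$ of $\Sim_A(\R_A(\vx))$.
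\end{lem}
\begin{proof}
For bundles $B$ and $U$, let $\Mix(B,U)$ arrange $B+U$ in uniformly random order and return the sequence together with the positions of the copies that came from $B$. In the ideal run, Steps 2--4 of a user mark some copies of messages in her own $J$ bundles, by a rule that does not use their positions. The marking can therefore be done before the pool is ordered. Different users work on different bundles. Hence the ideal view is $\Mix(B,U)$, where $B$ and $U$ are the bundles of marked and unmarked messages.

Fix a user $i\in A$. Write $P=P_{i,x_i}$ and $\pi=\pi_{i,x_i}$, and denote her bundles by $B^1,\ldots,B^J$. The probability that these take given values and that she selects $j$ is
\[\frac{\pi(B^j)}{\max\{J,\sum_l\pi(B^l)\}}\prod_l\rho(B^l)\ \le\ \frac1J\,P(B^j)\prod_{l\ne j}\rho(B^l).\]
The right side is a probability distribution, which we call \emph{planted}: $j$ is uniform, $B^j\sim P$, and the other bundles are drawn from $\rho$. By the inequality, the total variation distance between the two distributions is the probability of aborting. We have $\E_\rho\pi=\sum_B\min\{P(B),L\rho(B)\}\in[1-\delta,1]$ and $\E_\rho\pi^2\le L$. So the probability of aborting is
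\[\E\Big(1-\frac1J\sum_l\pi(B^l)\Big)_+\le\delta+\sqrt{L/J}\le\delta+\frac{\gamma}{2n}.\]

Replace the distribution of every active user by the planted one. This changes the view by at most $\alpha_0$. After the replacement $B^j\sim P$, so by Step 3 the pair $(S,B^j-S)$ has the law of the \emph{independent} pair $(\R_i(x_i),C_i)$. Thus $B$ has the law of $\R_A(\vx)$. The bundle $U$ is independent of $B$ and is the sum of independent copies of $C_i$, $i\in A$, and $N-|A|$ samples from $\rho$. Its law does not depend on $\vx$. We let $\Sim_A(B)=\Mix(B,U)$ for a fresh such $U$.
\end{proof}

Next we show that independent guesses can stand in for the true sets. Let $\tau(z)$ be the total variation distance between $\nu_z^{\otimes m}$ and the law of $(I_1,\ldots,I_m)$ given $Z=z$.

\begin{lem}\label{lem:definetti}
For every integer $T\ge1$ there is an integer $t$ with $T<t\le2T$ such that the $mt$-pool satisfies
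\[\E\,\tau(Z)\le\sqrt{\frac{mK\ln(2emT)}{2T}} .\]
\end{lem}
\begin{proof}
Let $h_N=H(I_1\mid Z)$ in the $N$-pool. Every position lies in exactly one of the sets $I_j$. By (P1), given $Z$ it lies in $I_1$ with probability exactly $1/N$. There are at most $NK$ positions, and a bit with bias $1/N$ has entropy at most $\ln(eN)/N$. Subadditivity gives
\[0\le h_N\le K\ln(eN).\]

Let $0\le r<N$, and let $Z'$ be the unlabeled sequence of the sub-pool with labels $r+1,\ldots,N$. Knowing $(Z,I_1,\ldots,I_r)$ is the same as knowing $Z'$, the positions that it occupies, and the remaining labeled sequence. By (P2), given $Z'$ the last two are independent of the labels of the sub-pool. Therefore
\[H(I_{r+1}\mid Z,I_1,\ldots,I_r)=h_{N-r}.\]
The case $r=1$ gives $h_{N-1}\le H(I_2\mid Z)=h_N$, so $h$ is nondecreasing. Given $Z$, each $I_j$ has law $\nu_Z$. For $N>m$ the chain rule now gives
\[\E_Z\,\KL\big(\mathrm{law}(I_1,\ldots,I_m\mid Z)\,\big\|\,\nu_Z^{\otimes m}\big)=\sum_{r=0}^{m-1}(h_N-h_{N-r})\le m\,(h_N-h_{N-m}).\]
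The differences $h_{mt}-h_{m(t-1)}$ for $T<t\le2T$ sum to at most $h_{2mT}\le K\ln(2emT)$. One of them is at most $K\ln(2emT)/T$. For this $t$ the claim follows from the inequalities of Pinsker and Jensen.
\end{proof}

The two lemmas give our main result.

\begin{thm}\label{thm:main}
Every $(L,\delta,K)$-covered $k$-message protocol is $(n\delta+\gamma)$-emulated by a $k$-message compression of size $\tilde O(n^6L^2K^2/\gamma^6)$. In particular, every $(\eps,\delta)$-DP $k$-message protocol is $(n\delta+\gamma)$-emulated with $k$ messages of $O(\log(nk/\gamma)+\eps)$ bits.
\end{thm}
\begin{proof}
Take $T=\tilde O(mK/\gamma^2)$ so that the bound of Lemma~\ref{lem:definetti} is at most $\gamma/2$. Use Algorithm~\ref{alg:main} with the pool of size $N=mt$ given by that lemma. Given $Z=z$, the real and the ideal run apply the same randomized map to an $m$-tuple of sets, and the two laws of this tuple are at distance $\tau(z)$. The real and ideal views are thus at distance at most $\gamma/2$, and Lemma~\ref{lem:plant} gives the emulation. The codebook has length at most $NK\le2mTK$, and $m=O(n^3L/\gamma^2)$. The last claim follows from Lemma~\ref{lem:cover}(a).
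\end{proof}

\begin{rem}\label{rem:delta}
The parameters of the cover need not be the privacy parameters that one wants to preserve, since Lemma~\ref{lem:emul} holds for all $\eps$. If the outputs on neighboring datasets have R\'enyi divergence of order 2 at most $r$, then by Markov's inequality the protocol is $(ne^r/\gamma,\gamma/n,nk)$-covered. It is then $2\gamma$-emulated with messages of $O(\log(nk/\gamma)+r)$ bits. By Lemma~\ref{lem:cover}(b), an arbitrary protocol is $\gamma$-emulated with messages of $O(\log(nk|X|/\gamma))$ bits. This applies also to statistically secure computation over anonymous channels \cite{IKOS06,BEGI25}.
\end{rem}

\begin{rem}
The expected number of messages does not increase either. Averaged over $Z$, each bundle $Z[I^j]$ has law $\rho$. So Step 2 selects a given bundle $B$ with probability at most $\rho(B)\pi_{i,x}(B)\le P_{i,x}(B)$, and hence $\E|V_i|\le\E|\R_i(x)|$.
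\end{rem}

\subsection{Removing the Shared Randomness}
We now find one codebook that works for all datasets. The condition that $\tau(z)$ is small does not involve the data. All the other conditions will be conditional expectations of bounded functions of a small sub-pool, and these are sharply concentrated. In an $mt$-pool, let $Z'$ be the unlabeled sequence of the sub-pool with labels $1,\ldots,m$.

\begin{lem}\label{lem:conc}
For every function $g$ with values in $[0,1]$,
\[\Pr\big[\,\E[g(Z')\mid Z]>\E g(Z')+\gamma/4\,\big]\le e^{-t\gamma^2/8}.\]
\end{lem}
\begin{proof}
Split the labels into $t$ groups of size $m$ and let $\bar g$ be the average of $g$ over the unlabeled sequences of their sub-pools. By (P1), $\E[g(Z')\mid Z]=\E[\bar g\mid Z]$. By (P2), $\bar g$ is an average of $t$ independent copies of $g(Z')$. Jensen's inequality and Hoeffding's lemma give
\[\E\,e^{\lambda(\E[\bar g\mid Z]-\E\bar g)}\le\E\,e^{\lambda(\bar g-\E\bar g)}\le e^{\lambda^2/(8t)} .\]
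Apply Markov's inequality with $\lambda=t\gamma$.
\end{proof}

A short fixed codebook cannot reproduce a distribution with a large support, so we measure utility by tests. Let $\F$ be a nonempty finite family of functions from bundles to $[0,1]$. To preserve the accuracy of an analyzer it is enough to include, for each dataset $\vx$, the function that maps $B$ to the probability that the answer of the analyzer on $B$ is correct for $\vx$. In this case $|\F|\le|X|^n$.

\begin{thm}\label{thm:fixed}
Let $\R$ be an $(L,\delta,K)$-covered $k$-message protocol on a finite domain $X$. Let $\eps\ge0$ and $\alpha=n\delta+\gamma$. There is a codebook $z$ of length polynomial in $n$, $L$, $K$, $1/\gamma$ and $\log(|X||\F|)$ such that for all $A\subseteq[n]$, $\vx,\vx'\in X^n$ and $f\in\F$,
\begin{align*}
\big|\E f(z[\R^z_A(\vx)])-\E f(\R_A(\vx))\big|&\le\alpha,\\
\Delta_\eps(\R^z_A(\vx),\R^z_A(\vx'))&\le\Delta_\eps(\R_A(\vx),\R_A(\vx'))+(1+e^\eps)\alpha .
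\end{align*}
\end{thm}
\begin{proof}
Let $\Gamma=2^n|X|^{2n}(1+2|\F|)$. Take the least $T\ge8\gamma^{-2}\ln(4\Gamma)$ for which the bound of Lemma~\ref{lem:definetti} is at most $\gamma/16$, and consider the $mt$-pool given by that lemma. Then $\Pr[\tau(Z)>\gamma/4]\le1/4$.

Let $Q_{A,\vx}^{z}$ be the law of the positions sent in the ideal run on this pool, given $Z=z$. Let $q_{A,\vx}^{z'}$ be the same law for the ideal run on an $m$-pool, given that its codebook is $z'$. Define
\[g_{A,\vx,\vx'}(z')=\Delta_\eps\big(q^{z'}_{A,\vx},q^{z'}_{A,\vx'}\big),\qquad g_{A,\vx,f}(z')=\E_{V\sim q^{z'}_{A,\vx}}f(z'[V]).\]
The codebook has the same law on all datasets. Hence $\E g_{A,\vx,\vx'}(Z')$ is the value of $\Delta_\eps$ on the two ideal views of an $m$-pool. Lemma~\ref{lem:plant} with $N=m$, together with \eqref{eq:tri}, gives
\begin{align*}
\E g_{A,\vx,\vx'}(Z')&\le\Delta_\eps(\R_A(\vx),\R_A(\vx'))+(1+e^\eps)\alpha_0,\\
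\big|\E g_{A,\vx,f}(Z')-\E f(\R_A(\vx))\big|&\le\alpha_0 .
\end{align*}

The ideal run on the large pool uses only the positions in $\Lambda=I_1\cup\cdots\cup I_m$. By (P2), given $(Z,\Lambda)$ its output has law $q^{Z'}_{A,\vx}$, carried over to $\Lambda$ by the increasing bijection. The law of $\Lambda$ given $Z$ does not depend on the dataset. By convexity and linearity, respectively,
\begin{align*}
\Delta_\eps\big(Q^z_{A,\vx},Q^z_{A,\vx'}\big)&\le\E[g_{A,\vx,\vx'}(Z')\mid Z=z],\\
\E_{V\sim Q^z_{A,\vx}}f(z[V])&=\E[g_{A,\vx,f}(Z')\mid Z=z].
\end{align*}

Apply Lemma~\ref{lem:conc} to all the functions $g_{A,\vx,\vx'}$, $g_{A,\vx,f}$ and $1-g_{A,\vx,f}$. There are at most $\Gamma$ of them, so the total failure probability is at most $1/4$. We can thus fix $z$ with $\tau(z)\le\gamma/4$ for which no failure occurs. For this $z$, the law of $\R^z_A(\vx)$ is within $\gamma/4$ of $Q^z_{A,\vx}$ for all $A$ and $\vx$. The error on a test is at most $\alpha_0+\gamma/4+\gamma/4=\alpha$. By \eqref{eq:tri}, the increase in $\Delta_\eps$ is at most $(1+e^\eps)(\alpha_0+\gamma/4)+\gamma/4\le(1+e^\eps)\alpha$. The length of $z$ is at most $2mTK$.
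\end{proof}

Theorem~\ref{thm:intro} follows from Theorems~\ref{thm:main} and~\ref{thm:fixed} and Lemmas~\ref{lem:emul} and~\ref{lem:cover}(a).

\section{Efficient Compression for Few Messages}\label{sec:eff}
In this section we avoid the posterior $\nu_z$. A user will weight a tuple of positions by the probability of its contents, divided by the expected number of times these contents occur in the codebook. For $k=1$ this is proportional to the density ratio used in \cite{FT21}. Let $\R$ be an $(\eps,\delta)$-DP $k$-message protocol with $\delta\le1/4$.

For a bundle or sequence $B$ and a tuple $a=(a_1,\ldots,a_j)$, let $(B)_a$ be the number of ways to choose an ordered list of $j$ distinct copies in $B$ with values $a_1,\ldots,a_j$. For the empty tuple this number is $1$. We write $a_F$ for the restriction of $a$ to a set $F$ of coordinates. Let $p_{i,x}(a)$ be the probability that $\R_i(x)$, listed in uniformly random order, equals $a$. Let $r_{i,x}(a)=\E(\R_i(x))_a$. We call $\R$ \emph{$t$-explicit} if each $\R_i(x)$ can be sampled, and $p_{i,x}$ and $r_{i,x}$ can be evaluated, in time $t$. Arithmetic operations and draws from Bernoulli and Poisson distributions count as single steps.

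Fix $x_0\in X$ and put
\[\theta=\frac{\gamma^2}{4n(nk^2+1)^k},\qquad N=\frac{4ne^\eps(k+1)^k}{\theta\gamma}.\]
To generate the codebook $Z$, draw a Poisson number of samples, with mean $N$, from each $\R_i(x_0)$, and arrange all their messages in uniformly random order. Let $\mu(a)=\E(Z)_a$ and $u(a)=\sum_ir_{i,x_0}(a)$. The functions $p_{i,x}$, $r_{i,x}$ and $\mu$ do not depend on the order of the coordinates.

\begin{lem}\label{lem:mu}
For all tuples $a$ and $a'$:
\begin{enumerate}
\item[(a)] $\mu(a)=\sum_{\mathcal P}\prod_{F\in\mathcal P}Nu(a_F)$, where $\mathcal P$ ranges over the partitions of the coordinates of $a$.
\item[(b)] $\mu(aa')\ge\mu(a)\mu(a')$, where $aa'$ is the concatenation.
\item[(c)] If $a$ is nonempty and $O=\R_{[n]}(x_0,\ldots,x_0)$, then $\E(O)_a\le\mu(a)/N$.
\item[(d)] If $\mu(a)>0$, there is a random bundle $D$ of size at most $k|a|$, independent of $Z$, such that $\E[(Z)_af(Z)]=\mu(a)\,\E f(Z+D)$ for every nonnegative function $f$ on bundles.
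\end{enumerate}
\end{lem}
\begin{proof}
The sampled bundles form a Poisson process $\eta$ with intensity $N\lambda$, where $\lambda$ is the sum of the laws of the $\R_i(x_0)$. The multivariate Mecke equation \cite[Theorem~4.4]{LP17} states that for $\phi\ge0$,
\[\E\sum_{c_1,\ldots,c_l}\phi(c_1,\ldots,c_l,\eta)=N^l\int\E\,\phi(c_1,\ldots,c_l,\eta+\{c_1,\ldots,c_l\})\,d\lambda^{\otimes l},\]
where the sum is over ordered lists of distinct points of $\eta$, counted with multiplicity. An occurrence of $a$ in $Z$ partitions the coordinates of $a$ according to the sampled bundle that they come from. Summing over these partitions gives
\[\E[(Z)_af(Z)]=\sum_{\mathcal P}N^{|\mathcal P|}\int\E f\Big(Z+\sum_{F\in\mathcal P}c_F\Big)\prod_{F\in\mathcal P}(c_F)_{a_F}\,d\lambda(c_F).\]
Taking $f=1$ proves (a). Dividing by $\mu(a)$ proves (d), with $D=\sum_Fc_F$. For (b), keep in (a) only the partitions in which no block meets both $a$ and $a'$. For (c), partition the coordinates of an occurrence in $O$ according to the user that they come from. Dropping the requirement that different blocks have different users gives $\E(O)_a\le\sum_{\mathcal P}\prod_Fu(a_F)$. This is at most $\mu(a)/N$, since $N\ge1$ and every partition has at least one block.
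\end{proof}

A nonempty tuple $a$ is \emph{heavy} for $(i,x)$ if $r_{i,x}(a)>\theta\mu(a)$. A tuple or bundle is \emph{admissible} for $(i,x)$ if no heavy tuple occurs in it. For a tuple $s$ of positions, $z_s$ denotes the tuple of their entries.

\begin{algorithm}[htb]
\caption{$\R_i^z$: compression with explicit weights}\label{alg:eff}
\begin{algorithmic}[1]
\REQUIRE Input $x\in X$, codebook $z$.
\FOR{every tuple $s$ of at most $k$ distinct positions}
\STATE Let $w(s)=p_{i,x}(z_s)/\mu(z_s)$ if $z_s$ is admissible for $(i,x)$, and $w(s)=0$ otherwise.
\ENDFOR
\STATE Draw $s$ with probability proportional to $w(s)$ and send each position in $s$ as a message. If all the weights are zero, send nothing.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:adm}
For all $i$ and $x$, the bundle $\R_i(x)$ fails to be admissible for $(i,x)$ with probability at most $\delta+\gamma/(4n)$.
\end{lem}
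\begin{proof}
A bundle of size at most $k$ has at most $(k+1)^k$ occurrences of nonempty tuples. By Lemma~\ref{lem:mu}(c), a heavy tuple occurs in $O$ with probability at most
\[\sum_{a\text{ heavy}}\frac{\mu(a)}N\le\sum_{a\text{ heavy}}\frac{r_{i,x}(a)}{\theta N}\le\frac{(k+1)^k}{\theta N}=\frac{\gamma}{4ne^\eps}.\]
By privacy, this probability is at most $\delta+\gamma/(4n)$ after the input of user $i$ is changed to $x$. The output then contains $\R_i(x)$.
\end{proof}

Let $\tilde\R_i(x)$ be $\R_i(x)$ conditioned on being admissible, and define $\tilde p_{i,x}$ and $\tilde r_{i,x}$ accordingly. We condition on an event of probability at least $1/2$ that excludes all heavy tuples. Therefore
\begin{equation}\label{eq:light}
\tilde r_{i,x}(a)\le2\theta\mu(a)\quad\text{for every nonempty }a .
\end{equation}
In particular, $\mu$ is positive on all restrictions of tuples in the support of $\tilde p_{i,x}$.

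\begin{lem}\label{lem:kl}
There is a randomized map $\Sim$, taking $B$ to a pair $(z,V)$ with $z[V]=B$, such that for all $A$ and $\vx$ the view under Algorithm~\ref{alg:eff} is within total variation distance $\gamma/2$ of $\Sim(\tilde\R_A(\vx))$.
\end{lem}
\begin{proof}
Write $\tilde p_i=\tilde p_{i,x_i}$ and $\tilde r_i=\tilde r_{i,x_i}$. Define $W_i(z)=\sum_y\tilde p_i(y)(z)_y/\mu(y)$, where $y$ ranges over the support of $\tilde p_i$. When $W_i(z)>0$, user $i$ draws $s_i$ with probability $\tilde p_i(z_{s_i})/(\mu(z_{s_i})W_i(z))$. Let $\Phi$ be the resulting joint law of the codebook and $(s_i)_{i\in A}$.

We define a planted law $\Pi$ on the same space. Draw $y_i\sim\tilde p_i$ independently for $i\in A$ and let $a$ be their concatenation. Then $\mu(a)>0$ by Lemma~\ref{lem:mu}(b). Draw a codebook $z$ and a tuple $s$ of distinct positions with $z_s=a$, giving each such pair probability $\Pr[Z=z]/\mu(a)$. These probabilities sum to one by the definition of $\mu$. Cut $s$ into segments $s_i$ corresponding to the $y_i$.

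Given $a$, the joint law of $z$ and the set of positions in $s$ depends only on $a$ as a bundle. This defines $\Sim$. On bundles with $\mu=0$ we let $\Sim$ list the bundle and return all the positions. The view under $\Pi$ is then $\Sim(\tilde\R_A(\vx))$.

It remains to compare $\Pi$ and $\Phi$. By Lemma~\ref{lem:mu}(b),
\[\KL(\Pi\|\Phi)=\E_\Pi\ln\frac{\prod_{i\in A}\mu(y_i)W_i(z)}{\mu(a)}\le\sum_{i\in A}\E_\Pi\ln W_i(z)\le\sum_{i\in A}\big(\E_\Pi W_i(z)-1\big).\]
By Lemma~\ref{lem:mu}(d), given $a$ the planted codebook is distributed, as a bundle, like $Z+D$ with $D$ independent of $Z$ and $|D|\le nk^2$. We have $(Z+D)_y=\sum_F(D)_{y_F}(Z)_{y_{F^c}}$, where $F$ ranges over the sets of coordinates of $y$. For fixed $D$ it follows that
\begin{align*}
\E W_i(Z+D)&=\sum_y\tilde p_i(y)\sum_F(D)_{y_F}\frac{\mu(y_{F^c})}{\mu(y)}
\ \le\ 1+\sum_y\tilde p_i(y)\sum_{F\ne\emptyset}\frac{(D)_{y_F}}{\mu(y_F)}\\
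&\le1+\sum_{\substack{b:\ 1\le|b|\le k\\ \mu(b)>0}}(D)_b\,\frac{\tilde r_i(b)}{\mu(b)}\ \le\ 1+2\theta(nk^2+1)^k .
\end{align*}
The first inequality is Lemma~\ref{lem:mu}(b). The second holds because at most $(y)_b$ sets $F$ have $y_F=b$. The third is \eqref{eq:light}. Thus $\KL(\Pi\|\Phi)\le\gamma^2/2$, and Pinsker's inequality gives the claim.
\end{proof}

\begin{thm}\label{thm:eff}
Every $t$-explicit $(\eps,\delta)$-DP $k$-message protocol with $\delta\le1/4$ is $(n\delta+\gamma)$-emulated by a $k$-message compression of size $M=(2nk)^{O(k)}e^\eps/\gamma^4$. The codebook is generated in time $O(Mt)$, a user runs in time $M^{O(k)}t$, and a message is decoded by one lookup. For constant $k$, the messages have $O(\log(n/\gamma)+\eps)$ bits and all running times are polynomial in $n$, $t$, $e^\eps$ and $1/\gamma$.
\end{thm}
\begin{proof}
Use Algorithm~\ref{alg:eff} with one change. If the Poisson counts sum to more than $4nN/\gamma$, the codebook is empty and nothing is sent. By Markov's inequality this has probability at most $\gamma/4$. The length of the codebook is now at most $M=\lceil4nkN/\gamma\rceil$. By Lemma~\ref{lem:adm}, $\TV(\tilde\R_A(\vx),\R_A(\vx))\le n\delta+\gamma/4$. Adding the error from Lemma~\ref{lem:kl} gives $n\delta+\gamma$.

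A user examines at most $(M+1)^k$ tuples, each with at most $2^k$ restrictions. By Lemma~\ref{lem:mu}(a), each value of $\mu$ that she needs is computed from at most $k^k$ partitions and $n2^k$ marginals.
\end{proof}

\section{The Cost of Shuffle Protocols}\label{sec:cons}
A protocol that sends $b$ bits per user sends at most $b$ messages. Theorem~\ref{thm:main} with $\gamma=n\delta$, together with Lemma~\ref{lem:emul}, gives the converse.

\begin{cor}\label{cor:bits}
Let $\eps=O(1)$ and $1/\mathrm{poly}(n)\le\delta\le1/(2n)$. Suppose that a problem is solved with probability $1-\beta$ by an $(\eps,\delta)$-DP protocol with $k$ messages per user. Then it is solved with probability $1-\beta-2n\delta$ by an $(\eps,O(n\delta))$-DP protocol with a common random string, $k$ messages per user and $O(k\log(nk))$ bits per user in total.
\end{cor}

In particular, lower bounds on the number of bits, including those whose proofs use privacy, give lower bounds on the number of messages.

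The output of a compressed protocol is a histogram on $M$ cells, that is, a sum of $n$ vectors in $\{0,1\}^M$ with at most $k$ ones each. In the setting of Corollary~\ref{cor:bits}, $M$ is polynomial in $n$ and $k$. So any service that securely adds sparse vectors of polynomial dimension can take the place of the shuffler, however long the original messages were.

On a finite domain, the search for an optimal protocol can be confined to a bounded alphabet, and the factor $n$ in $\delta$ is not lost. Fix $n$, $k$, $X$, $\eps$ and a loss with values in $[0,1]$. Let $\mathrm{OPT}_M(\delta)$ be the infimum of the worst-case expected loss over $(\eps,\delta)$-DP $k$-message protocols with $|Y|\le M$ and their analyzers. Let $\mathrm{OPT}(\delta)=\inf_M\mathrm{OPT}_M(\delta)$.

\begin{cor}
There is $M=\mathrm{poly}(n,k,|X|,e^\eps,1/\gamma)$ such that $\mathrm{OPT}_M(\delta+\gamma)\le\mathrm{OPT}(\delta)+\gamma$ for all $\delta\ge0$.
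\end{cor}
\begin{proof}
Given a protocol and an analyzer, apply Lemma~\ref{lem:cover}(b) and Theorem~\ref{thm:fixed} with $\gamma/(1+e^\eps)$ in place of $\gamma$. Use one test for each dataset, namely the expected loss of the analyzer as a function of the bundle. The bound on the length of the codebook does not depend on the protocol.
\end{proof}

\subsection{Lower Bounds}
Frequency estimation shows that the length of our messages cannot be improved by more than a constant factor when $k$, $e^\eps$ and $1/\gamma$ are polynomial in $n$. This holds even if the compressed protocol may use more messages and need not be private.

\begin{lem}
Let $n$ be large, $d=\lfloor n^{1/3}\rfloor$ and $X=[d]$. Consider the task of estimating all $d$ counts with error less than $n/(4d)$, with probability at least $2/3$. It is solved by a $(1,0)$-DP protocol with one message per user. Every $k$-message protocol for it, even with shared randomness, has messages of at least $\frac13\log_2n-\log_2\log_2(nk+1)-O(1)$ bits.
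\end{lem}
\begin{proof}
For the upper bound, apply randomized response with parameter $1/2$ to each bit of the one-hot encoding and send the result as one message. After debiasing, Hoeffding's inequality bounds all the errors by $O(\sqrt{n\log d})=o(n/d)$ with the required probability.

For the lower bound, choose $b\in\{0,1\}^{d-1}$ uniformly. Give each item $j<d$ to $b_j\lfloor n/d\rfloor$ users and item $d$ to the rest. Accurate estimates determine $b$. With $M$ possible messages and fixed shared randomness, the output of the shuffler takes at most $(nk+1)^M$ values. So $b$ is recovered with probability at most $(nk+1)^M2^{-(d-1)}$, which forces $M\log_2(nk+1)\ge d-2$.
\end{proof}

The term $n\delta$ in the emulation error is also necessary. Let every user send her input with probability $\delta$ and nothing otherwise. This protocol is $(0,\delta)$-DP, and its output contains one of the inputs with probability $1-(1-\delta)^n$. For uniformly random inputs, a codebook of length $M$ contains one of them with probability at most $nM/|X|$. So on some dataset the error is at least $1-(1-\delta)^n-nM/|X|$. When $n\delta=o(1)$ and $X$ is large, this is $(1-o(1))n\delta$.

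\end{document}
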